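# A Short Proof that Weighted Games Can Be Recognized in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple game can be given by listing its winning, losing, minimal winning or maximal losing coalitions. Freixas, Molinero, Olsen and Serna showed that, from any one of these lists, one can decide in polynomial time whether the game is weighted. For the last two lists their proof invokes the Peled–Simeone theorem, whose standard proof orders the players, tests regularity and dualizes a regular game. We give a direct proof without these steps. Delete one player from a minimal winning coalition, in all possible ways, and extend each resulting set arbitrarily to a maximal losing coalition. We show in a few lines that the game is weighted exactly when nonnegative weights separate the minimal winning coalitions from these extensions. The only external result used is that linear programming is solvable in polynomial time.

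## 1 Introduction

A yes–no voting rule is determined by the groups of voters that can pass a proposal. Such rules are called simple games [12]. The most familiar ones are the weighted games, in which each voter has a weight and a proposal passes when its supporters reach a quota. A rule may be weighted even though its description mentions no weights, so one would like to test this property efficiently.

Freixas, Molinero, Olsen and Serna [4] studied this question for four explicit descriptions of a game. Their central result [4, Theorems 5 and 6] is that weightedness can be decided in polynomial time for all four. Our objective is a simpler proof of that result. We do not revisit their hardness results.

The natural linear program has one constraint for each minimal winning coalition and one for each maximal losing coalition. The difficulty is that the input may contain only one of these two families, and the other may be exponentially larger. For example, if the minimal winning coalitions are $k$ disjoint pairs, there are $2^k$ maximal losing coalitions. In [4] this difficulty is passed to the theorem of Peled and Simeone [8], which says that threshold functions can be recognized in polynomial time from a positive formula in disjunctive normal form (DNF).

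The proof of that theorem goes through *regular* games. In these the players can be ordered so that replacing a player by an earlier one never turns a winning coalition into a losing one. One finds a candidate order, checks regularity, generates the maximal losing coalitions by an algorithm for regular games, and solves the linear program. The generation step was simplified and accelerated by Crama [2], Bertolazzi and Sassano [1], and Peled and Simeone [9], and the regularity test was accelerated by Makino [6]. The resulting proof is the simplest earlier one that we know. It is presented in [3, Chapters 8 and 9], and outlined for games in [10, Algorithm 1].

Table 1 compares that proof with ours. We write down a short list of maximal losing coalitions without trying to ensure that it is complete. We then show that *any feasible point of the resulting linear program proves that the list is complete* (Lemma 3).

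| Step | Through regular games | This paper |
|---|---|---|
| Compute an order of the players | needed | – |
| Test regularity | needed | – |
| List maximal losing coalitions | dualize a regular game | extend greedily, in any order |
| Prove that the list is complete | structure of regular games | one inequality |
| Solve a linear program | once | once |

**Table 1.** Steps in the two proofs.

Two earlier ideas are close to ours. First, the dualization of regular games [1,2,9] rests on the fact that each maximal losing coalition has the form $(S\cap\{1,\dots,i-1\})\cup\{i+1,\dots,n\}$, where $S$ is minimal winning and $i\in S$. This is seen by looking at the weakest player outside the coalition, and we borrow that choice of player. Second, Makino and Ibaraki [7] use the fact that, for regular games, incomplete lists of extremal coalitions can be detected by looking near the coalitions already known. Our contribution is to allow arbitrary extensions, and to choose the weakest player according to trial weights that are not yet known to realize the game. This is what makes regularity unnecessary. We are not aware of an earlier statement of Lemma 3.

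We use one external result, which is also used in [4] and [8].

**Linear programming** (Khachiyan [5]; see [11, Chapter 13]). *Given an integer matrix $A$ and an integer vector $b$, one can decide in time polynomial in their binary size whether $Ax\le b$ has a real solution, and find a rational solution if it does.*

## 2 Recognizing simple games

We first fix the notation and recall some standard facts.

**Definition 1.** *A* simple game *is a pair $\Gamma=(N,W)$, where $N=\{1,\dots,n\}$ and $W$ is a family of subsets of $N$ that contains $N$, omits $\emptyset$, and is closed under taking supersets.*

Elements of $N$ are *players* and subsets of $N$ are *coalitions*. The coalitions in $W$ are *winning*. The others are *losing* and form the family $L$. We write $W^m$ for the inclusion-minimal members of $W$, and $L^M$ for the inclusion-maximal members of $L$.

The four *explicit forms* of $\Gamma$ are $(N,W)$, $(N,W^m)$, $(N,L)$ and $(N,L^M)$. In each of them the family is given as a list of $n$-bit vectors.

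**Definition 2.** *The* dual *of $\Gamma$ is $\Gamma^*=(N,W^*)$, where $W^*=\{N\setminus T: T\in L\}$.*

**Lemma 1.** *The dual of a simple game $\Gamma$ is a simple game, and $\Gamma^{**}=\Gamma$. Its minimal winning coalitions are the complements of the members of $L^M$, and its maximal losing coalitions are the complements of the members of $W^m$.*

*Proof.* The family $L$ contains $\emptyset$, omits $N$, and is closed under taking subsets. Complementation is an involution that reverses inclusion. It maps $L$ onto $W^*$, and hence $W$ onto the coalitions outside $W^*$. All the claims follow. □

The validity of an input $(N,C)$, which is the subject of [4, Theorem 1], can be checked directly in polynomial time:

- It is a winning form iff $N\in C$, $\emptyset\notin C$, and $S\cup\{j\}\in C$ for all $S\in C$ and $j\in N$.
- It is a minimal winning form iff $C$ is a nonempty family of nonempty sets, none of which contains another.

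By Lemma 1, the two losing forms reduce to these by complementing every set in $C$.

## 3 Problems on simple games

For a property P of simple games we consider the following problem, named as in [4].

> Name: IsP
> Input: One of the four explicit forms of a simple game $\Gamma$.
> Question: Has $\Gamma$ the property P?

### 3.1 Recognizing weighted games

For $w\in\mathbb R^n$ and $S\subseteq N$, write $w(S)=\sum_{i\in S}w_i$.

**Definition 3.** *A* realization *of $\Gamma$ is a pair $(q;w)\in\mathbb R\times\mathbb R^n$ such that $W=\{S\subseteq N: w(S)\ge q\}$. The game is* weighted *if it has a realization. We call a realization* standard *if $w\ge0$ and $w(T)\le q-1$ for all $T\in L$.*

The next lemma records a routine normalization.

**Lemma 2.** *Every weighted game has a standard realization. If $(q;w)$ is a standard realization of $\Gamma$, then $(w(N)-q+1;w)$ is a standard realization of $\Gamma^*$.*

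*Proof.* In a realization, replace the negative weights by $0$. No winning coalition becomes lighter. The new weight of a losing coalition is the old weight of one of its subsets, so it is still less than $q$. Now divide the quota and the weights by $q-\max_{T\in L}w(T)>0$.

For the second claim, complements of losing coalitions weigh at least $w(N)-q+1$, and complements of winning coalitions weigh at most $w(N)-q$. □

**Definition 4.** *A* test family *for $\Gamma$ is a family $F\subseteq L^M$ such that, whenever $i\in S\in W^m$, some member of $F$ contains $S\setminus\{i\}$.*

To a test family $F$ we associate the following linear system $\Pi(F)$ in the unknowns $q,w_1,\dots,w_n$:

$$
\begin{aligned}
w(S)&\ge q &&\text{for all } S\in W^m,\\
w(U)&\le q-1 &&\text{for all } U\in F,\\
w_i&\ge 0 &&\text{for all } i\in N.
\end{aligned}
$$

The following lemma is the heart of the proof. It does not assume that the game is weighted or regular.

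**Lemma 3.** *Let $F$ be a test family for a simple game $\Gamma$. If $(q;w)$ is a solution of $\Pi(F)$, then $F=L^M$ and $(q;w)$ is a standard realization of $\Gamma$.*

*Proof.* Let $T\in L^M$. Since $T\ne N$, we can choose a player $i$ of least weight in $N\setminus T$. The coalition $T\cup\{i\}$ wins, so it contains some $S\in W^m$, and $i\in S$ because $T$ loses. Take $U\in F$ containing $S\setminus\{i\}$.

Suppose that there is a player $j\in U\setminus T$. Then $w_j\ge w_i$, and $j\notin S\setminus\{i\}$ because $S\setminus\{i\}\subseteq T$. Hence

$$
w(U)\;\ge\; w(S\setminus\{i\})+w_j\;\ge\; w(S)\;\ge\; q,
$$

contradicting $w(U)\le q-1$. So $U\subseteq T$. As $U$ is maximal losing, $T=U\in F$. This proves $F=L^M$.

Every winning coalition contains a member of $W^m$, and every losing coalition lies in a member of $L^M=F$. Since $w\ge0$, the former weigh at least $q$ and the latter at most $q-1$. □

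**Theorem 1.** *For each of the four explicit forms,* IsWeighted *can be solved in polynomial time. When the game is weighted, a realization and both families $W^m$ and $L^M$ can also be computed in polynomial time.*

*Proof.* a) *Minimal winning form.* Let $m=|W^m|$. For each pair $(S,i)$ with $i\in S\in W^m$, start from the losing coalition $S\setminus\{i\}$. Go through the players once, in any order, and add a player whenever the enlarged coalition still loses, that is, contains no member of $W^m$. The final coalition is maximal losing, since a player rejected at some stage would also be rejected at the end. In this way we obtain a test family $F$ with $|F|\le nm$ in time $O(n^3m^2)$.

If $\Gamma$ is weighted, it has a standard realization by Lemma 2, and this solves $\Pi(F)$. Conversely, if $\Pi(F)$ has a solution, then by Lemma 3 that solution realizes $\Gamma$, and $F=L^M$. The system has $n+1$ unknowns and at most $m+nm+n$ constraints, with all coefficients in $\{-1,0,1\}$. It can therefore be solved in polynomial time.

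b) *Winning form.* Delete every listed coalition that properly contains another. This leaves $W^m$, and a) applies.

c) *Losing and maximal losing forms.* Complement every listed coalition. By Lemma 1 this gives $\Gamma^*$ in winning or minimal winning form, so b) or a) applies to $\Gamma^*$. By Lemma 2 and $\Gamma^{**}=\Gamma$, the game $\Gamma$ is weighted iff $\Gamma^*$ is. In that case, Lemmas 1 and 2 convert the two families and the standard realization found for $\Gamma^*$ into those for $\Gamma$. □

Case a) also proves the result on threshold functions that is quoted in [4]. Indeed, the terms of a nonconstant positive DNF, once repeated and absorbed terms are deleted, are the minimal winning coalitions of a simple game. That game is weighted iff the function is a threshold function.

As an illustration, let $N=\{1,2,3,4\}$ and $W^m=\{\{1,2\},\{3,4\}\}$. Scanning the players in increasing order gives $F=\{\{1,3\},\{1,4\},\{2,3\}\}$. The maximal losing coalition $\{2,4\}$ is missed, so by Lemma 3 the system must already be infeasible. It is: the two winning pairs give $w(N)\ge 2q$, while $\{1,4\}$ and $\{2,3\}$ give $w(N)\le 2q-2$. The example also shows that the extension step is needed, since $(2;1,1,1,1)$ separates $W^m$ from the sets $S\setminus\{i\}$ themselves.

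### 3.2 Recognizing homogeneous and majority games

Since Theorem 1 returns both extremal families of a weighted game, two related tests follow.

**Definition 5.** *A simple game $\Gamma$ is* homogeneous *if it has a realization in which every minimal winning coalition weighs exactly the quota. It is a* majority *game if it is weighted and $\Gamma=\Gamma^*$.*

The next result is known. It appears in [4] for the winning and losing forms, with the other two forms left open. Polyméris and Riquelme [10] later proved it for the minimal winning form, by way of regular games.

**Corollary 1.** *For each of the four explicit forms,* IsHomogeneous *and* IsMajority *can be solved in polynomial time.*

*Proof.* Apply Theorem 1. If the game is not weighted, both answers are negative. Otherwise we have the lists $W^m$ and $L^M$.

By Lemma 1, $\Gamma=\Gamma^*$ iff $W^m=\{N\setminus T:T\in L^M\}$, which can be checked directly.

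In any realization, a player $i\in S\in W^m$ has weight $w(S)-w(S\setminus\{i\})>0$. Hence the normalization in Lemma 2 preserves the equalities $w(S)=q$ for $S\in W^m$. So the game is homogeneous iff $\Pi(L^M)$ remains feasible when these equalities are added. This is again a linear system of polynomial size. □

## 4 Conclusions

Whether a simple game with $n$ players and $m$ minimal winning coalitions is weighted is decided by one linear system. That system involves only those $m$ coalitions and at most $nm$ greedily chosen maximal losing ones. This gives a polynomial time test for all four explicit forms, with no ordering of the players and no theory of regular games.

The gain is in the proof and in the description of the algorithm. We claim no improvement in running time: the methods of [1,2,9] generate the maximal losing coalitions of a regular game faster than our greedy procedure. Like the earlier proofs, ours relies on linear programming in its last step.
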